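# A tight iteration bound for path-following in Lipschitz binary regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Avital et al. fit a Lipschitz function to $n$ binary labels under logarithmic loss by following a central path for $O(n\ln(n/\varepsilon))$ Newton steps. We show that, at high accuracy, no method that stays near this path does better, whatever its step sizes and search directions. The hard sample has doubling dimension at most $5$ and no redundant Lipschitz constraint. We also determine how much is gained by reweighting the barrier within a factor $\Gamma\ge2$ and by stepping along polynomial arcs of degree $D$. For $e^{-n/\sqrt\Gamma}\le\varepsilon\le n^{-20}$ and $D$ up to a small multiple of $n/\sqrt\Gamma$, the worst-case number of arcs needed is $\Theta\big(\frac{n}{D\sqrt\Gamma}\ln\frac1\varepsilon\big)$.

## 1 Introduction

For Lipschitz binary regression with KL loss, the statistical rate on the cube is known up to logarithmic factors [BFR21]. Much less is known about the cost of computing the fit. Avital et al. [AEKTW20] compute it in any metric space with an interior point method. Their barrier has $v\approx n^2$ terms, so their Theorem 4.4 gives $O(n\ln(n/\varepsilon))$ iterations.

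This count might be expected to be loose. Their step size adapts to the curvature of the loss, which they propose as a source of acceleration. The constraint matrix is totally unimodular, and the data may have low intrinsic dimension. Line searches and higher-order predictors are also available.

In this work we show that the count is nevertheless tight. The central path can make order $n$ sharp turns every time the barrier parameter drops by a constant factor.

**Problem setting.** We are given distinct points $X_1,\dots,X_n$ in a metric space $(\mathcal X,\rho)$, labels $Y_i\in\{0,1\}$, a Lipschitz constant $L$ and a truncation level $\theta\in[0,1/8]$. For $w\in[0,1]^n$, put $p_i(w)=w_i$ if $Y_i=1$ and $p_i(w)=1-w_i$ otherwise. The task is to minimize
$$f_0(w)=-\sum_{i=1}^n\ln p_i(w)$$
over the polytope $Q$ on which the $v=n(n+1)$ *slacks*
$$L\rho(X_i,X_j)-w_i+w_j\quad(i\ne j),\qquad w_i-\theta,\qquad 1-\theta-w_i$$
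are nonnegative. We denote the slacks by $s_e(w)$ and write $\Delta(w)=f_0(w)-\min_Qf_0$.

The barrier is $F=-\sum_e\ln s_e$. The *central path* consists of the minimizers of $tf_0+F$, and starts at $w_0=(\frac12,\dots,\frac12)$. We ask how many steps near this path are needed to reach $\Delta\le\varepsilon$.

**Our contributions.**

- A lower bound (Theorem 4.1) of $\Omega(n\ln(1/\varepsilon))$ straight steps for $e^{-n}\le\varepsilon\le n^{-20}$. It matches [AEKTW20] up to a constant factor, and it holds even for a method that knows the whole path in advance.
- An extension, in the same theorem, to reweighted barriers and curved steps. Weights of ratio $\Gamma$ save at most a factor $O(\sqrt\Gamma)$, and arcs of degree $D$ save at most a factor $O(D)$.
- A geometric upper bound (Theorem 5.1), valid for every sample, showing that both factors are sharp.

## 2 Related Work

Lower bounds for path-following have mostly concerned general linear programs with $v$ constraints. Todd and Ye [TY96] show that long-step primal-dual methods may need $\Omega(v^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [DNT08, DTZ06] add many redundant constraints to a Klee–Minty cube and obtain $\sqrt v/\operatorname{polylog}v$ sharp turns. For every $\eta>0$, Mut and Terlaky [MT14] use such cubes to force $v^{1/2-\eta}$ iterations of a predictor-corrector method within a constant reduction of the barrier parameter. Nesterov and Todd [NT02] obtain the full order $\sqrt v\ln(1/\varepsilon)$, but only for primal-dual methods whose steps are short in the local norm.

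Allamigeon et al. [ABGJ18, AGV22] prove exponential lower bounds by counting the segments of any polygonal curve near the central path. This count was later named straight line complexity [ADLNV22]. They work in one-sided neighborhoods, where a single segment can always reduce the gap by a constant factor. Their bounds therefore do not address the factor $\sqrt v$ in front of $\ln(1/\varepsilon)$.

To our knowledge, a segment-counting bound of the exact order $\sqrt v\ln(1/\varepsilon)$ was not known for any problem with difference constraints. Neither were the sharp dependences on $\Gamma$ and $D$.

On the positive side, Lee and Sidford [LS14] reweight the barrier to replace the number of constraints by the dimension. Higher-order predictors appear in [MAR90]. Vladu [V25] shows that adaptive step sizes alone improve the exponent $1/2$ to $1/3$ for M-matrix quadratic programs over the orthant. The Newton matrices of our problem are also M-matrices, yet no such improvement is possible.

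We borrow three ideas. Counting segments comes from [ABGJ18]. Using a large group of constraints to push the path comes from [DNT08]. That slacks are of order $t^{-1/2}$ when strict complementarity fails is classical; see [MW94].

## 3 Technical Background

We write $\|\cdot\|$ for the Euclidean norm. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Note that $\nabla^2f_0=\operatorname{diag}(p_i^{-2})\succeq I$. A space has doubling dimension at most $k$ if each ball is covered by $2^k$ balls of half its radius.

**Neighborhoods and trajectories.** Let $\Gamma\ge1$. An interior point $w$ of $Q$ is *$\Gamma$-central* if there are $\mu>0$ and multipliers $x_e>0$ such that
$$\mu\le x_es_e(w)\le\Gamma\mu\ \text{ for all }e,\qquad \sum_ip_i(w)^2r_i^2\le\Gamma\mu,\tag{1}$$
where $r=\nabla f_0(w)-\sum_ex_e\nabla s_e$. This is the usual two-sided neighborhood, enlarged to allow a residual. Points on the central path satisfy (1) with $\Gamma=1$, $\mu=1/t$ and $r=0$.

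A *$\Gamma$-trajectory of accuracy $\varepsilon$* is a continuous curve of $\Gamma$-central points from $w_0$ to a point with $\Delta\le\varepsilon$. It consists of $J$ *arcs of degree $D$* if its parameter interval splits into $J$ intervals, on each of which all coordinates are polynomials of degree at most $D$. We require neither continuity nor monotonicity of $\mu$ and $x$ along the curve. Throughout,
$$\Lambda=n/\sqrt\Gamma .$$

The following lemma, proved in the appendix, relates these definitions to algorithms.

**Lemma 3.1.** *Let $f=tf_0-\sum_e\omega_e\ln s_e$, with $t>0$ and weights $\omega_e\in[1,\Gamma]$. Let $y=-[\nabla^2f(w)]^{-1}\nabla f(w)$ be the Newton step at an interior point $w$. If the decrement $\langle\nabla^2f(w)y,y\rangle^{1/2}$ is at most $1/3$, then the whole segment from $w$ to $w+y$ is $2\Gamma$-central.*

The scheme of [AEKTW20] uses unit weights and keeps the decrement below $0.23$, so it belongs to the case $\Gamma=2$, $D=1$. In general, the weights may change arbitrarily between steps.

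**Polynomials.** We use two classical facts [DL93, K60]. By Bernstein's inequality, a polynomial $P$ of degree at most $D$ with $|P|\le b$ on $[\tau',\tau'']$ satisfies
$$|P'(\tau)|\le\frac{bD}{\sqrt{(\tau-\tau')(\tau''-\tau)}}\qquad(\tau'<\tau<\tau'').\tag{2}$$
The Fejér–Korovkin kernel is an even trigonometric polynomial of degree $D$ that is the density of a random angle $\Psi$ with $\mathbb E\cos\Psi=\cos\frac{\pi}{D+2}$.

## 4 Lower bound

This section proves the following theorem.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $n$ be even, $\Gamma\ge1$, $1\le D\le c\Lambda$ and $0<\varepsilon\le n^{-20}$. There is a labeled $n$-point metric space such that, for $L=1$ and all $\theta\in[0,1/8]$, every $\Gamma$-trajectory of accuracy $\varepsilon$ made of arcs of degree $D$ has at least*
$$c\,\frac{\Lambda}{D}\,\min\Big\{\ln\frac1\varepsilon,\ \Lambda\Big\}$$
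*arcs. The space has diameter at most $1$ and doubling dimension at most $5$. Its distances are rationals of $O(\ln(1/\varepsilon))$ bits, and no Lipschitz constraint is redundant.*

Other values of $L$ follow by rescaling the distances.

The idea is to read multipliers as forces. We group the points into nearly rigid bodies. Two large bodies $A$ and $B$ share order $n^2$ constraints, which are tight at the optimum but have zero multiplier there. These hold $A$ and $B$ apart by a distance $d$ that shrinks gradually along the path.

Small *hubs* press upward against $A$ and $B$, and order $\Lambda$ *riders* rest on the hubs. Each time $d$ halves, the riders transfer from one hub to the next, one at a time. Every transfer is a corner of the path. The same riders serve at all scales, so an additional scale costs only two points.

### 4.1 Construction of the sample

Let $\alpha\le1/100$ be a small absolute constant. Hidden constants will not depend on $\alpha$. Set
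$$N=\lfloor n/6\rfloor,\qquad M=\lfloor\alpha N/\sqrt\Gamma\rfloor,\qquad m=\lceil\sqrt\Gamma\rceil,\qquad K=\min\Big\{M,\Big\lfloor\log_2\frac{n^{-8}}{2\sqrt\varepsilon}\Big\rfloor\Big\}.$$
We choose $c$ after $\alpha$. Since $n\ge\Lambda\ge D/c$, we may assume that $n$ is large, $\Gamma\le n^2$ and $M\ge20D$. For $0\le k\le K$ and $0\le j\le M$, put
$$a_k=2^{-k}n^{-8},\qquad b_k=Na_k,\qquad\gamma_j=\frac{1+j/M}{16}\in\Big[\frac1{16},\frac18\Big].$$
Note that $\sum_kb_k\le n^{-7}$.

**Bodies.** The first $n/2$ points are *positive* (label $1$) and the rest are *negative* (label $0$). A body $V$ of size $|V|$ has $|V|$ points of each kind, and one of its negative points is *marked*. We partition the points into:

- two bodies $A,B$ of size $N$;
- hubs $H_0,\dots,H_K$ of size $1$;
- riders $G_0,\dots,G_M$ of size $m$;
- one body containing the remaining points.

Hubs and riders are called *light*. Their total size is at most $(M+1)(m+1)\le6\alpha N$, so the partition exists.

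**Contacts.** A contact is a pair $e=(i,i')$, with $i$ positive and $i'$ negative, that carries an offset $c_e\ge0$ and a load $x_e^*\ge0$. Every positive–negative pair within a body $V$ is an *internal* contact, with offset $0$ and load $4/(3|V|)$.

The other contacts form *links*. A link $(V,U)$ joins negative points of $V$ to positive points of $U$. A link with a single contact uses the marked point of $V$.

| Link | Subscript | Contacts | Offset | Load |
|---|---|---|---|---|
| $(A,B)$ | $AB$ | all $N^2$ pairs | $0$ | $0$ |
| $(A,H_k)$ | $Ak$ | one | $0$ | $b_k$ |
| $(B,H_k)$ | $Bk$ | one | $a_k$ | $0$ |
| $(G_j,H_k)$ | $jk$ | one | $\gamma_ja_k$ | $0$ |

**Distances.** Define $w^*$ by
$$\frac1{p_i(w^*)}=\sum_{\text{contacts }e\ni i}x_e^*.\tag{3}$$
The right side lies in $[\frac43,\frac43+n^{-7}]$, so $|p_i(w^*)-\frac34|\le n^{-7}$. Define the symmetric function $\rho$ by
$$\rho(X_i,X_{i'})=\begin{cases}\frac12\sqrt{|i-i'|/n}&\text{if the labels agree},\\ w_i^*-w_{i'}^*+c_e&\text{if }e=(i,i')\text{ is a contact},\\ \frac12+\frac1n&\text{for the other positive–negative pairs}.\end{cases}$$
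Appendix A.2 verifies that this is a metric with the properties listed in the theorem.

Write $u=w-w^*$. We identify a contact $e=(i,i')$ with the constraint $w_i-w_{i'}\le\rho(X_i,X_{i'})$, so
$$s_e(w)=c_e+u_{i'}-u_i,\qquad\nabla s_e=-\nabla p_i-\nabla p_{i'}.$$
All other constraints are *idle*. Their slacks are at least $1/(2n)$ whenever $\|u\|\le2n^{-6}$.

Thus $w^*$ is feasible. Equation (3) says that $\nabla f_0(w^*)=\sum_ex_e^*\nabla s_e$, and $x_e^*c_e=0$ for every contact. So $w^*$ is optimal, and strong convexity gives
$$\Delta(w)\ge\sum_{\text{contacts }e}x_e^*s_e(w)+\tfrac12\|u\|^2.\tag{4}$$

### 4.2 Balance of forces

In this subsection and the next, fix a $\Gamma$-central point $w$ with $\Delta=\Delta(w)\le n^{-12}$, together with $\mu,x,r$ as in (1). By (4), $\|u\|\le2n^{-6}$. Hence every $p_i(w)$ is close to $3/4$, and $\|r\|\le2\sqrt{\Gamma\mu}$. The proof of the next lemma is in the appendix.

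**Lemma 4.1.** $\Delta/(2n^4)\le\mu\le12n\Delta$.

In particular $\mu\le12n^{-11}$. Putting $\xi=2n^3\mu$, we have
$$\xi\le4n^4\mu\le\sqrt\mu/n.\tag{5}$$

Let $z_V$ be the value of $u$ at the marked point of $V$. Abbreviate $h_k=z_{H_k}$, $g_j=z_{G_j}$ and $d=z_A-z_B$. All of these are affine functions of $w$.

For a link $(V,U)$, let $x_{VU}$ be its total multiplier and $x^*_{VU}$ its total load, and put $S_{VU}=c_{VU}+z_V-z_U$. Thus
$$S_{AB}=d,\qquad S_{Ak}=z_A-h_k,\qquad S_{Bk}=a_k+z_B-h_k,\qquad S_{jk}=\gamma_ja_k+g_j-h_k.$$
The *net force* on $V$ is
$$\Phi_V=\sum_U(x_{VU}-x_{VU}^*)-\sum_U(x_{UV}-x_{UV}^*).$$
The net forces sum to zero, the leftover body has net force zero, and
$$\Phi_B=\sum_kx_{Bk}-x_{AB},\qquad\Phi_{H_k}=b_k-x_{Ak}-x_{Bk}-\sum_jx_{jk},\qquad\Phi_{G_j}=\sum_kx_{jk}.\tag{6}$$

We first show that each body behaves like a rigid object on a spring.

**Lemma 4.2.**

1. *The multipliers of all links sum to at most $n^{-3}$.*
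2. *Each contact of a link $(V,U)$ has slack within $2\xi$ of $S_{VU}$. In particular, $S_{VU}\ge-2\xi$.*
3. *$\Phi_V=|V|(\kappa_Vz_V+\eta_V)$, where $\kappa_V\in[3,4]$ and $\sum_V|V|\eta_V^2=O(\Gamma\mu)$.*

**Proof:** An idle constraint has multiplier at most $2n\Gamma\mu$, and each coordinate occurs in $2n$ constraints. The idle multipliers at a coordinate therefore sum to at most $4n^4\mu$. By (1) and (5),
$$\sum_{\text{contacts }e\ni i}x_e=\frac1{p_i(w)}+\tilde r_i,\qquad\|\tilde r\|\le3\sqrt{\Gamma\mu}.\tag{7}$$
Subtract (3) from (7). Then sum over the points of $V$, with a plus sign for negative points and a minus sign for positive ones. Internal contacts cancel, leaving
$$\Phi_V=\sum_{i\in V}(\kappa_iu_i\pm\tilde r_i),\qquad\kappa_i=\frac1{p_i(w)p_i(w^*)}\in\Big[\frac32,2\Big].\tag{8}$$
Hence $\sum_V|\Phi_V|\le\sqrt n\,(2\|u\|+\|\tilde r\|)=O(n^{-4})$. By the hub equations in (6), the links at hubs have total multiplier $O(n^{-4})$. The equation for $B$ gives the same bound for $x_{AB}$. This proves part 1.

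By (7) and part 1, the internal contacts at any point have total multiplier at least $1/2$. One of them has multiplier at least $1/n$, and so has slack at most $n\Gamma\mu\le\xi/2$.

Fix a body. Let $u^+$ be the maximum of $u$ over its positive points and $u^-$ the minimum over its negative points. Feasibility gives $u^+\le u^-$. By the previous paragraph, positive points have $u_i\in[u^--\xi/2,u^+]$, and negative points have $u_i\in[u^-,u^++\xi/2]$. So $u$ varies by at most $\xi$ on the body, which proves part 2.

Finally, take $\kappa_V=\sum_{i\in V}\kappa_i/|V|$ in (8). By Cauchy–Schwarz and (5),
$$\sum_V|V|\eta_V^2\le2\sum_i(|\tilde r_i|+2\xi)^2=O(\Gamma\mu).\qquad\square$$

Next we show that $d$ controls the other quantities, with constants independent of $\Gamma$. Let $\Sigma=\sum_{V\text{ light}}|\Phi_V|$.

**Lemma 4.3.** *We have $d>0$, $\ \mu=O(d^2/N)$, $\ \Sigma=O(\sqrt\alpha Nd)$ and $z_A\ge d/3$.*

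**Proof:** Define $R>0$ by $NR^2=\sum_{e\in(A,B)}x_es_e(w)$. This link has $N^2$ contacts, so $\mu\le R^2/N$. Since $\Gamma\le\alpha^2N^2$,
$$\sum_V|V|\eta_V^2=O(\alpha^2NR^2).\tag{9}$$
The definition of $\Phi_V$, together with $x^*_{VU}c_{VU}=0$, gives
$$\sum_V\Phi_Vz_V+\sum_{\text{links}}x_{VU}c_{VU}=\sum_{\text{links}}(x_{VU}-x_{VU}^*)S_{VU}.$$
There are $(K+1)(M+3)\le2M^2$ single-contact links. By Lemma 4.2, the right side is at most
$$NR^2+2M^2\Gamma\mu+2\xi(n^{-3}+n^{-7})=O(NR^2).$$
On the left side, $\Phi_Vz_V\ge|V|(2z_V^2-\eta_V^2/4)$. Therefore
$$\sum_V|V|z_V^2+\sum_{\text{links}}x_{VU}c_{VU}=O(NR^2).\tag{10}$$
It follows that $|d|=O(R)$ and $\sum_V\Phi_V^2/|V|=O(NR^2)$. In particular, $|\Phi_B|=O(NR)$. The light bodies have total size at most $6\alpha N$, so Cauchy–Schwarz gives $\Sigma=O(\sqrt\alpha NR)$.

We now bound $d$ from below. By (10), the $x_{Bk}$ with $a_k\ge R$ sum to $O(NR)$. By (6), $x_{Bk}\le b_k+|\Phi_{H_k}|$, so those with $a_k<R$ sum to at most $2NR+\Sigma$. Hence $x_{AB}=\sum_kx_{Bk}-\Phi_B=O(NR)$. On the other hand, $NR^2\le x_{AB}(d+2\xi)$, and $\xi\le R/n$ by (5). Thus $d=\Theta(R)$, which proves the first three claims.

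Finally, $|\Phi_A+\Phi_B|\le\Sigma$. With (9), this gives $\kappa_Az_A+\kappa_B(z_A-d)=O(\sqrt\alpha\,d)$. Since $\kappa_B/(\kappa_A+\kappa_B)\ge3/7$, we obtain $z_A\ge d/3$ for small $\alpha$. $\square$

### 4.3 Position of the riders

The next lemma locates the corners: rider $j$ changes hubs at $d\approx(1+\gamma_j)a_k$.

**Lemma 4.4.** *Let $1\le k\le K$ and $a=a_k$. If $d=(1+\gamma)a$ with $\gamma\in[\frac1{16},\frac18]$, then for every $j$,*
$$g_j=z_A-a\gamma_j-a\min\{\gamma_j,\gamma\}+O(\alpha a/M).$$

**Proof:** Put $\delta=\alpha a/M$, so that $\delta\ge\sqrt\Gamma a/N$. Lemma 4.3 and (5) give
$$\Gamma\mu=O(ma\delta),\qquad\xi=O(\delta).\tag{11}$$

*The two active hubs.* Let $l\in\{k-1,k\}$. By (6) and $x_{jl}\le\Phi_{G_j}$,
$$x_{Al}+x_{Bl}\ge b_l-\Sigma\ge Na/2.$$
One of these two contacts therefore has slack at most $4\Gamma\mu/(Na)$. This is $O(\delta)$, because $m\le N$. By Lemma 4.2, $|\min\{S_{Al},S_{Bl}\}|=O(\delta)$, that is, $h_l=z_A+\min\{0,a_l-d\}+O(\delta)$. So
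$$h_{k-1}=z_A+O(\delta),\qquad h_k=z_A-\gamma a+O(\delta),$$
and consequently
$$\min\{S_{j,k-1},S_{jk}\}=g_j-z_A+a\gamma_j+a\min\{\gamma_j,\gamma\}+O(\delta).\tag{12}$$
The left side is at least $-2\xi$. It remains to bound it above by $O(\delta)$.

*The rider needs support.* From $S_{j,k-1}\ge-2\xi$ and $z_A\ge a/3$, we get
$$g_j\ge z_A-2\gamma_ja-O(\delta)\ge a/13.\tag{13}$$
By Lemma 4.2 and (11), $\eta_{G_j}^2=O(a\delta)=O(\alpha a^2)$. Hence, for small $\alpha$,
$$\sum_lx_{jl}=\Phi_{G_j}\ge m\big(3a/13-O(\sqrt\alpha\,a)\big)\ge ma/5.$$

*The other hubs supply little of it.* If $l\le k-2$, then $h_l\le z_A+2\xi$ and $a_l\ge4a$. So (13) gives $S_{jl}\ge2\gamma_ja-O(\delta)\ge a/8-O(\delta)$.

If $l\ge k+1$, then $h_l\le z_B+a_l+2\xi\le z_A-a/2+2\xi$. So (13) gives $S_{jl}\ge a/4-O(\delta)$.

All these contacts thus have slack at least $a/9$. Their total multiplier is at most $9M\Gamma\mu/a=O(\alpha ma)$.

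It follows that one of $x_{j,k-1}$ and $x_{jk}$ is at least $ma/12$. The corresponding slack is at most $12\Gamma\mu/(ma)=O(\delta)$, as required in (12). $\square$

### 4.4 Counting the arcs

**Proof of Theorem 4.1:** By (4), $\Delta(w_0)>n^{-12}$. Discard the part of the trajectory before the last time at which $\Delta=n^{-12}$. The lemmas above apply at every remaining point.

At the first remaining point, Lemmas 4.1 and 4.3 give $d=\Omega(\sqrt N\,n^{-8})$, so $d>a_0$. At the last point, (4) gives $d\le\sqrt2\|u\|\le2\sqrt\varepsilon\le a_K$. Thus $d$ crosses each of the disjoint windows $[\frac{17}{16}a_k,\frac98a_k]$, $1\le k\le K$. For each $k$, choose a parameter interval $I_k$ during which $d$ stays in this window and goes from its upper end to its lower end.

Fix $k$, and put $\gamma(\tau)=d(\tau)/a_k-1$ for $\tau\in I_k$. For $1\le j\le M-1$, consider
$$\psi_j=\frac{16M}{a_k}\,(g_{j-1}-2g_j+g_{j+1}).$$
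This is an affine function of $w$, so it is a polynomial of degree at most $D$ on each arc. Taking second differences in Lemma 4.4 gives
$$\psi_j(\tau)=\max\{0,\ 1-16M|\gamma(\tau)-\gamma_j|\}+O(\alpha).$$
Take $\alpha$ small enough that the error is at most $1/4$. Then $|\psi_j-\frac12|\le\frac34$ on $I_k$. Let $\tau_j$ be the first time in $I_k$ at which $\gamma=\gamma_j$. We have $\tau_M<\dots<\tau_0$ and
$$\psi_j(\tau_j)-\psi_j(\tau_{j+1})\ge\tfrac12.$$

Suppose the breakpoints of the trajectory cut $I_k$ into $J_k$ intervals. Give each such interval $[\tau',\tau'']$ the density $((\tau-\tau')(\tau''-\tau))^{-1/2}$. The resulting measure on $I_k$ has total mass $\pi J_k$.

Applying (2) to $\psi_j-\frac12$ shows that $[\tau_{j+1},\tau_j]$ has measure at least $2/(3D)$. Summing over $j$,
$$J_k\ge\frac{2(M-1)}{3\pi D}\ge\frac{M-1}{5D}\ge1+\frac M{10D},$$
where the last step uses $M\ge20D$. The intervals $I_k$ are disjoint, so the trajectory has at least $KM/(10D)$ breakpoints.

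Finally, $\varepsilon\le n^{-20}$ implies $n^{-8}\ge\varepsilon^{2/5}$, and so $K\ge\min\{M,\frac1{10}\log_2\frac1\varepsilon-2\}$. Since $M\ge\alpha\Lambda/8$, the theorem follows. $\square$

## 5 Upper bound

We now show that the dependence on $\Gamma$ and $D$ cannot be improved. The result asserts that a trajectory exists. It makes no claim about the cost of finding its arcs.

**Theorem 5.1.** *For every sample of $n\ge2$ distinct points, and all $\Gamma\ge2$, $D\ge1$ and $0<\varepsilon\le1$, there is a $\Gamma$-trajectory of accuracy $\varepsilon$ with*
$$O\Big(\Big(1+\frac\Lambda D\Big)\ln\frac n\varepsilon\Big)$$
*arcs of degree $D$.*

### 5.1 Averages of central points

For $\zeta>0$, let $w(\zeta)$ minimize $f_0+\zeta^2F$. Its multipliers are $x_e(\zeta)=\zeta^2/s_e(w(\zeta))$, and convexity gives $\Delta(w(\zeta))\le v\zeta^2$.

**Lemma 5.1.** *Let $Z$ be a random variable with values in a compact subset of $(0,\infty)$. If $v\operatorname{Var}Z\le(\Gamma-1)(\mathbb EZ)^2$, then $\bar w=\mathbb E\,w(Z)$ is $\Gamma$-central.*

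**Proof:** Let $Z'$ be an independent copy of $Z$. Unprimed and primed quantities are evaluated at $w(Z)$ and $w(Z')$, respectively. Both
$$\chi_e=x_es_e'+x_e's_e-2ZZ'\qquad\text{and}\qquad\lambda_i=\frac{p_i}{p_i'}+\frac{p_i'}{p_i}-2$$
are nonnegative by the AM–GM inequality. Computing $\langle\nabla f_0(w)-\nabla f_0(w'),w-w'\rangle$ in two ways gives $\sum_i\lambda_i=\sum_e(x_e-x_e')(s_e-s_e')$. Equivalently,
$$\sum_i\lambda_i+\sum_e\chi_e=v(Z-Z')^2.\tag{14}$$

Take the multipliers $\bar x_e=\mathbb Ex_e$ at $\bar w$. Then $\bar x_es_e(\bar w)=(\mathbb EZ)^2+\frac12\mathbb E\chi_e$. The residual is $\sum_iy_i\nabla p_i$, where
$$y_i=\mathbb E\frac1{p_i}-\frac1{p_i(\bar w)}=\frac{\mathbb E\lambda_i}{2p_i(\bar w)}\ge0.$$
The function $p_i-\theta$ is one of the slacks. Add $y_i$ to its multiplier, for each $i$. This removes the residual and raises the corresponding product by at most $\frac12\mathbb E\lambda_i$. By (14), every product now lies between $(\mathbb EZ)^2$ and $(\mathbb EZ)^2+v\operatorname{Var}Z$. $\square$

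### 5.2 Smoothing the central path

**Proof of Theorem 5.1:** Put $q=\frac D\pi\sqrt{(\Gamma-1)/v}$, so that $q\ge D/(2\pi\Lambda)$. We join $w((1+2q)\zeta)$ to $w(\zeta)$ by three arcs.

Let $\Psi$ have the Fejér–Korovkin density. For $\vartheta\in[0,\pi]$, set
$$Z_\vartheta=\zeta\big(1+q+q\cos(\vartheta+\Psi)\big)\ge\zeta.$$
The curve $\mathbb E\,w(Z_\vartheta)$ is an even trigonometric polynomial of degree at most $D$. It is therefore an arc of degree $D$ in the parameter $\cos\vartheta$. Moreover,
$$\mathbb E\big(Z_\vartheta-\zeta(1+q+q\cos\vartheta)\big)^2\le\zeta^2q^2\,\mathbb E(2-2\cos\Psi)\le\frac{\zeta^2q^2\pi^2}{D^2}=\frac{\zeta^2(\Gamma-1)}v.\tag{15}$$
By Lemma 5.1, this arc is $\Gamma$-central.

Join its ends to $w((1+2q)\zeta)$ and $w(\zeta)$ by straight segments. A point of the first segment corresponds to a mixture of $Z_0$ and the constant $(1+2q)\zeta$. A point of the second corresponds to a mixture of $Z_\pi$ and the constant $\zeta$. Bound (15) persists for these mixtures, so both segments are $\Gamma$-central.

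The segment from $w_0$ to $w(\sqrt n)$ is $2$-central (Appendix A.4). From there, $\lceil\ln(nv/\varepsilon)/(2\ln(1+2q))\rceil$ repetitions of the construction reach $v\zeta^2\le\varepsilon$. $\square$

### 5.3 Choice of weights and degree

Let $n$ be even, $\Gamma\ge2$, $1\le D\le c\Lambda$ and $e^{-\Lambda}\le\varepsilon\le n^{-20}$. Theorems 4.1 and 5.1 show that the worst-case number of arcs is
$$\Theta\Big(\frac{n}{D\sqrt\Gamma}\ln\frac1\varepsilon\Big).$$
So bounded reweighting and predictors of fixed order improve the iteration count of [AEKTW20] by at most a constant factor. To reach $O(\sqrt n\ln(1/\varepsilon))$ straight steps, the order associated with [LS14], one needs $\Gamma=\Omega(n)$.

One-sided neighborhoods allow $\Gamma$ of order $v$. There Theorem 5.1 gives $O(\ln(n/\varepsilon))$ segments, so the upper limit on the products in (1) is necessary for a bound of our kind.

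Theorem 4.1 does not restrict algorithms that leave the neighborhood, or that make each iteration cheaper. We have not optimized the exponent $20$, and we leave the low-accuracy regime open.

## A Deferred proofs

### A.1 Proof of Lemma 3.1

Put $\sigma_e=\langle\nabla s_e,y\rangle/s_e(w)$ and $\nu_i=\langle\nabla p_i,y\rangle/p_i(w)$. The hypothesis reads
$$t\sum_i\nu_i^2+\sum_e\omega_e\sigma_e^2\le\tfrac19.$$
Thus $|\sigma_e|\le1/3$, and the segment is interior. Also $|\nu_i|\le1/3$, because $p_i-\theta$ is a slack.

With $x_e=\omega_e(1-\sigma_e)/(ts_e(w))$, the Newton equation becomes
$$\sum_ex_e\nabla s_e=-\sum_i\frac{1-\nu_i}{p_i(w)}\nabla p_i.$$
Use these multipliers at $w+\tau y$, for $0\le\tau\le1$. At that point,
$$x_es_e=\frac{\omega_e}t(1-\sigma_e)(1+\tau\sigma_e),\qquad p_i|r_i|=|(1-\nu_i)(1+\tau\nu_i)-1|.$$
For $|\sigma|\le1$ we have $|(1-\sigma)(1+\tau\sigma)-1|\le|\sigma|$. With $\mu=2/(3t)$, the products therefore lie in $[\mu,2\Gamma\mu]$, and $\sum_ip_i^2r_i^2\le1/(9t)\le\mu$. $\square$

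### A.2 Properties of the metric

Distances between distinct points of one class lie in $[\frac1{2\sqrt n},\frac12]$. They satisfy the strict triangle inequality, by concavity of the square root. Distances between classes lie in $[\frac12-3n^{-7},\frac12+\frac1n]$. Any two of these differ by less than $\frac1{2\sqrt n}$ and sum to more than $\frac12$. Hence all triangles on three distinct points are strict, and the diameter is at most $\frac12+\frac1n$.

A ball of radius $R$ meets each class in a set whose indices lie in an interval of length $16nR^2$. Cutting this interval into $16$ equal parts gives sets of diameter at most $R/2$. So $32$ balls of radius $R/2$ cover the ball, and the doubling dimension is at most $5$.

The contact distances are rationals of $O(K+\ln n)=O(\ln(1/\varepsilon))$ bits. To make all distances rational, we take the square roots in the definition of $\rho$ rounded down, so that within-class distances are multiples of $n^{-3}$.

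This rounding preserves the properties just shown. Before rounding, each triangle inequality holds with margin $\Omega(n^{-1/2})$, so it stays strict. For the covering, an interval of integers remains an interval, and we can center the covering balls. A rounded set of diameter at most $2R$ has indices in an interval of length at most $17nR^2$. Cut it into $16$ parts. Each part with an index range of at least $2$ lies within distance $R/2$ of its middle index. If instead $nR^2<2$, either $nR^2\ge1$ and balls of three consecutive indices suffice, or $nR^2<1$ and the original ball contains at most $9$ points. Section 4 uses within-class distances only through the bound $1/(2n)$ on idle slacks, which is unaffected.

For non-redundancy, fix $i\ne j$ and put
$$w_k=\tfrac12+\tfrac12\big(\rho(X_k,X_j)-\rho(X_k,X_i)\big).$$
This point lies strictly inside the box and has $w_i-w_j=\rho(X_i,X_j)$. By the strict triangle inequalities, it satisfies every other Lipschitz constraint strictly. So the constraint for $(i,j)$ defines a facet of $Q$. $\square$

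### A.3 Proof of Lemma 4.1

By strong convexity and the feasibility of $w^*$,
$$\Delta\le\langle\nabla f_0(w),u\rangle-\tfrac12\|u\|^2\le\sum_ex_es_e(w)+\langle r,u\rangle-\tfrac12\|u\|^2\le(v+2)\Gamma\mu\le2n^4\mu.$$

For the other direction, let $e_0$ be the internal contact of $H_0$. Its load is $4/3$, so (4) gives $s_{e_0}(w)\le\Delta$, and hence $x_{e_0}\ge\mu/\Delta$. Also $s_{e_0}(w_0)\ge1/3$. Therefore
$$\frac\mu{3\Delta}\le\sum_ex_es_e(w_0)=\sum_ex_es_e(w)+\langle\nabla f_0(w)-r,\ w_0-w\rangle\le v\Gamma\mu+n+\sqrt{n\Gamma\mu}\le2n^4\mu+2n.$$
Since $2n^4\le1/(6\Delta)$, we get $\mu\le12n\Delta$. $\square$

### A.4 The initial segment in Theorem 5.1

Let $\mu=n$ and $w'=w(\sqrt n)$, with multipliers $x'_e$. Put $x_e^0=\mu/s_e(w_0)$. By symmetry, $\sum_ex_e^0\nabla s_e=0$. The numbers $\chi_e=x_e^0s_e(w')+x_e's_e(w_0)-2\mu$ are nonnegative, and
$$\sum_e\chi_e=\langle\nabla f_0(w'),w_0-w'\rangle\le f_0(w_0)-f_0(w')\le\mu.$$
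In particular $s_e(w_0)\le3s_e(w')$ for every $e$, and so $p_i(w_0)\le3p_i(w')$.

At $w=(1-\tau)w_0+\tau w'$, use the multipliers $(1-\tau)x^0+\tau x'$. The products are $\mu+\tau(1-\tau)\chi_e\in[\mu,2\mu]$. The residual is $r=\nabla f_0(w)-\tau\nabla f_0(w')$. Since $0\le\tau p_i(w)/p_i(w')\le\tau(3-2\tau)\le2$,
$$p_i(w)|r_i|=\Big|1-\tau\frac{p_i(w)}{p_i(w')}\Big|\le1.$$
Hence $\sum_ip_i(w)^2r_i^2\le n=\mu$, and $w$ is $2$-central. $\square$
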